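# Permutation-Invariant Codes for Asynchronous Unsourced Multiple Access: The Maximum Delay Is Paid Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output law of a synchronous unsourced multiple access channel does not depend on which user sent which message. Delays break this symmetry, and this work asks whether the encoder can restore it. We consider the real Gaussian channel with equal gains, integer delays of at most $D$ symbols, and a decoding deadline $n$. Transmitters may randomize privately, but share no secret and do not know the delays. Reliable permutation-invariant communication is possible, at sufficient power, if and only if $n>2D$. For $n>2D$ and an average power constraint, we construct codes whose output law is exactly symmetric in the messages, for every delay pattern and every number of users. A finite-blocklength converse shows that, under invariance, the first $2D$ received symbols in the worst-case delay pattern are uninformative by themselves. For $K$ users, $K$ fixed, and $D/n\to\alpha\in(0,1/2)$, the sum capacity with vanishing leakage has pre-log exactly $1-2\alpha$. We determine it within $\frac12\log\min\{K,1/\alpha\}+1.45$ nats at every power. If invariance must hold for any number of active users, the minimum energy-per-bit grows linearly in $K$ for fixed $\alpha$.

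## I. Introduction

In the unsourced multiple access channel (UMAC) of [1], all transmitters use one encoder and the receiver outputs an unordered list of messages. With synchronous users and equal gains, the law of the received signal is a symmetric function of the messages. This permutation invariance simplifies the error analysis. It also means that no receiver can link a message to its sender, so the UMAC realizes the anonymous channel studied in cryptography [2].

The authors of [3] study the asynchronous UMAC (AUMAC) with delays of at most $\alpha n$ and a receiver that must decode after $n$ channel uses. They observe that delays destroy permutation invariance, and they overcome the resulting difficulty in the analysis by bounding the per-user probability of error (PUPE) at the worst-case delay pattern. Their random-coding analysis supports the sum rate $\frac{1-\alpha}{2}\log(1+K\mathsf P)$ for $K$ users of power $\mathsf P$ and every $\alpha<1$. In [4], the same authors wrap the received signal cyclically to make the error probability independent of the delays. The authors of [5] exploit the broken symmetry to help the decoder. None of these works tries to prevent the receiver from pairing messages with arrival times. An arrival time reflects the distance and the clock of a device, and can therefore identify it.

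Anonymity has been studied in other models. The schemes in [6], [7] use correlated keys and synchronous transmissions. The precoders in [8], [9] hide the channel signature of a transmitter. Trade-offs between latency and anonymity for network protocols are proved in [10]. The work closest to ours in technique is [11], where two synchronous users reveal only the modulo sum of their messages to a relay. They do so by sampling lattice cosets from a density whose characteristic function has compact support.

We ask whether permutation invariance can be restored in the model of [3] by the choice of the encoder, and at what cost. To our knowledge, this question has not been considered. A uniformly random backoff over $B$ symbols bounds the leakage only by $2D/B$, which does not vanish when $D$ is a fixed fraction of $n$. We obtain the following results for integer delays and equal gains.

1. For $n>2D$ and an average power constraint, the symmetry can be restored exactly. The encoder combines the sampling of [11] with a folding constraint and a random cyclic shift. The characteristic function of a delayed codeword then factors into a function of the delay and a function of the message.
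2. For $n\le 2D$, every reliable code has leakage close to one, at any power. For $n>2D$, only $n-2D$ dimensions are usable. The converse uses successive exchanges to move a message to a virtual user who arrives after the deadline.
3. If invariance is required for every number of users, the sum capacity at fixed $\alpha>0$ and fixed per-user power is bounded in $K$. The minimum energy-per-bit is then of order $K$.

*Notation:* Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\mathbb T=\mathbb R/\mathbb Z$. Volume on $\mathbb T^k$ has total mass one. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$. We write $\chi(x)=\exp(2\pi\mathrm i x)$ and $\hat p(u)=\int p(x)\chi(-ux)\,dx$. Vectors of length $k$ are indexed modulo $k$, and $\sigma$ is the cyclic shift $(\sigma a)_j=a_{j-1}$. The vector $\mathbf M$ without its $i$-th entry is $\mathbf M_{-i}$.

## II. System Model and Preliminaries

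We use the channel of [3] and allow the encoder to randomize. Throughout, $n>D\ge1$ and $K\ge2$ are integers.

**Definition 1.** A *delay pattern* for $\nu$ users is an integer vector $\mathbf d$ with $0=d_1\le\dots\le d_\nu\le D$. For $x\in\mathbb R^n$ and $t\in[n]$, let $(\tau_dx)_t=x_{t-d}$ if $t>d$, and $(\tau_dx)_t=0$ otherwise. The received vector is
$$
Y=\sum_{i=1}^{\nu}\tau_{d_i}X_i+Z,\qquad Z\sim\mathcal N(0,I_n).
$$

Note that $\tau_a\tau_b=\tau_{a+b}$ and that $\tau_d=0$ for $d\ge n$.

**Definition 2.** An $(n,\mathsf M,\epsilon,K,D)$-*code* consists of probability laws $f_1,\dots,f_{\mathsf M}$ on $\mathbb R^n$ and a decoder $g$ that maps $(Y,\mathbf d)$ to a set of $K$ distinct messages. The messages $M_i$ are independent and uniform on $[\mathsf M]$. User $i$ draws $X_i$ from $f_{M_i}$, independently of the other users. For every delay pattern of $K$ users, the PUPE satisfies
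$$
\frac1K\sum_{i=1}^K\Pr\big(M_i\notin g(Y,\mathbf d)\ \text{ or }\ M_i=M_\ell\text{ for some }\ell\ne i\big)\le\epsilon .
$$
The code has *average power* $\mathsf P$ if $\mathbb E\|X\|^2\le n\mathsf P$ under every $f_m$. It has *maximal power* $\mathsf P$ if $\|X\|^2\le n\mathsf P$ almost surely under every $f_m$.

**Definition 3.** Let $Q^{\mathbf d}_{\mathbf m}$ be the law of $Y$ given the message vector $\mathbf m$. Let $\mathbf M^{(ij)}$ be $\mathbf M$ with entries $i$ and $j$ exchanged. The *leakage with $\nu$ users* is
$$
\delta_\nu=\max_{\mathbf d}\ \max_{1\le i<j\le\nu}\ \mathbb E\,\mathrm{TV}\big(Q^{\mathbf d}_{\mathbf M},Q^{\mathbf d}_{\mathbf M^{(ij)}}\big),
$$
and the *leakage* of the code is $\delta=\sup_{\nu\ge2}\delta_\nu$.

Consider a receiver that is told the delays and all messages, and must decide whether two given users exchanged theirs. With equally likely hypotheses, it succeeds with probability at most $(1+\delta)/2$. The case $\delta=0$ means that $Q^{\mathbf d}_{\mathbf m}$ is symmetric in $\mathbf m$ for all $\nu$ and $\mathbf d$, as in the synchronous UMAC.

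**Remark 1.** The supremum over $\nu$ reflects that a transmitter does not know how many others are active. Lemma 2 in Appendix B shows that $\delta=\delta_2$. We point out which of our converse bounds need only the weaker requirement that $\delta_K$ be small.

**Definition 4.** Fix $\alpha\in(0,1)$, $\mathsf P>0$ and $K$, and let $D=\lceil\alpha n\rceil$. The *permutation-invariant sum capacity* $C(\alpha,\mathsf P,K)$ is the supremum of $\liminf_{n\to\infty}\frac Kn\log\mathsf M$ over sequences of codes of power $\mathsf P$ with $\epsilon\to0$ and $\delta\to0$. It is zero if no such sequence exists.

## III. Main Results

We write
$$
k=n-2D,\qquad N=n-D,\qquad L=\lceil n/D\rceil .
$$
The first result shows that exact invariance is compatible with reliable decoding.

**Theorem 1.** *Let $n>2D$ and $\mathsf M\ge K$, and let $\Delta>0$ satisfy $N\Delta^2<n\mathsf P$. Let $r_j$ be the number of $t\in[n]$ with $t\equiv j\pmod k$. Let $\tilde Z\in\mathbb T^k$ have independent entries $\tilde Z_j\sim\mathcal N(0,r_j/\Delta^2)\bmod 1$. For every Borel set $\mathcal T\subseteq\mathbb T^k$, there is an $(n,\mathsf M,\epsilon,K,D)$-code of average power $\mathsf P$ with $\delta=0$ and*
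$$
\epsilon\le\frac{K(K-1)}{2\mathsf M}+\Pr(\tilde Z\notin\mathcal T)+\binom{\mathsf M}{K}k^K\,\mathrm{vol}(\mathcal T).\tag{1}
$$
*Its decoder does not use the delays, and its PUPE is the same for all delay patterns.*

The proof is given in Appendix A. Each user sends $N$ symbols, so nothing is cut off by the deadline. The first $D$ symbols are random and independent of the message. The remaining $k$ symbols are drawn so that the codeword, folded with period $k$ and reduced modulo $\Delta$, is a randomly rotated signature of the message. For every delay pattern, all transmissions overlap in the $k$ channel uses $D+1,\dots,N$. An overlap of one full period is what makes the output law symmetric.

For every $n>2D$, the last two terms of (1) can be made arbitrarily small by taking a small ball for $\mathcal T$ and a large $\Delta$. The next result shows that neither the condition $n>2D$ nor the dimension $n-2D$ can be improved.

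**Theorem 2.** *Consider any $(n,\mathsf M,\epsilon,K,D)$-code.*

*(a) If $n\le2D$, then, regardless of the power,*
$$
\delta_K\ge1-\frac K{\mathsf M}-\frac{K}{K-1}\,\epsilon.\tag{2}
$$

*(b) If $n>2D$ and the average power is $\mathsf P$, put $\Lambda=(1-\epsilon)\log(\mathsf M/K)-2\log2$. Then*
$$
K\big(\Lambda-2\delta_K\log\mathsf M\big)\le\frac k2\log\Big(1+\frac{Kn\mathsf P}{k}\Big),\tag{3}
$$
$$
K\big(\Lambda-L\delta\log\mathsf M\big)\le\frac k2\log\Big(1+\frac{(L-2)n\mathsf P}{k}\Big).\tag{4}
$$

The proof is given in Appendix B. It uses reliability only at the pattern $(0,D,\dots,D)$, the worst case of [3]. The factor two arises as follows. A message sent with delay $0$ can be exchanged unnoticed with one sent with delay $D$. By time invariance, it can then be exchanged with one sent with delay $2D$, although this delay is not admissible. Hence the first $2D$ received symbols say almost nothing about it. Continuing the exchanges up to the deadline shows that the interference of $L-2$ virtual users hides all messages. This gives (4), whose right-hand side does not depend on $K$.

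The two theorems determine the capacity within a bounded gap.

**Corollary 1.** *Fix $\alpha\in(0,1)$, $\mathsf P>0$ and $K\ge2$. Under either power constraint, $C(\alpha,\mathsf P,K)>0$ if and only if $\alpha<1/2$. For $\alpha<1/2$, put $\beta=1-2\alpha$ and $\kappa=\min\{K,\lceil1/\alpha\rceil-2\}$. Then*
$$
\frac\beta2\left[\log\frac{\beta\mathsf P}{2\pi e(1-\alpha)}\right]^+\le C(\alpha,\mathsf P,K)\le\frac\beta2\log\Big(1+\frac{\kappa\mathsf P}{\beta}\Big).\tag{5}
$$
*The two sides differ by at most $\frac12\log\kappa+1.45$. In particular, $C/(\frac12\log\mathsf P)\to1-2\alpha$ as $\mathsf P\to\infty$. If only $\delta_K\to0$ is required, the same statements hold with $\kappa=K$.*

As in [3], we measure the energy-per-bit by $n\mathsf P/\log\mathsf M$. Its smallest asymptotic value is $\mathsf E^*(\alpha,K)=\inf_{\mathsf P>0}K\mathsf P/C(\alpha,\mathsf P,K)$.

**Corollary 2.** *For $0<\alpha<1/2$ and $K\ge2$,*
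$$
\frac{2}{\lceil1/\alpha\rceil-2}\,K\le\mathsf E^*(\alpha,K)\le\frac{4\pi e^2(1-\alpha)}{(1-2\alpha)^2}\,K .
$$

Both corollaries are proved in Appendix C. Without the invariance requirement, the sum rate of [3] gives an energy-per-bit that tends to $2/(1-\alpha)$ as $\mathsf P\to0$, for every $K$. Linear growth in $K$ is not only an asymptotic effect. For every $n>2D$, (4) implies $n\mathsf P\ge\frac{2K}{L-2}(\Lambda-L\delta\log\mathsf M)$.

The encoder of Theorem 1 is random and has unbounded support. Both features are necessary.

**Proposition 1.** *(a) A code with a deterministic encoder satisfies $L\delta\ge1-\epsilon-K/\mathsf M$. (b) If a code has finite maximal power and $\delta=0$, then $f_1=\dots=f_{\mathsf M}$.*

The proof is given in Appendix D. Part (b) parallels the impossibility of perfect secrecy with finitely supported inputs in [11, Prop. 4]. Under a maximal power constraint, the codes used for Corollary 1 have leakage $O(1/n)$.

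**Remark 2.** For the noiseless adder channel modulo $q$, the same two proofs give the exact sum capacity $[1-2\alpha]^+\log q$. In Appendix A, take $p$ uniform on $\mathbb Z_q$, so that $\hat p$ is the indicator of zero, and take $\mathcal T=\{0\}$. In (3), the right-hand side becomes $k\log q$.

## IV. Numerical Results

We evaluate the bounds for $\delta=0$ and an average power constraint, with the parameters $n=4000$, $\log\mathsf M=100$ and $\epsilon=10^{-3}$ of [3]. The lower bound on $n\mathsf P/\log\mathsf M$ is (4).

For the upper bound, we use [12, Lemma 1]. For independent standard Gaussians $G_j$, nonnegative weights $r_j$ and $x>0$, it states that
$$
\Pr\Big(\sum_jr_j(G_j^2-1)\ge2\|r\|_2\sqrt x+2\|r\|_\infty x\Big)\le e^{-x}.
$$
We set $x=8$ and $\varrho=n+2\|r\|_2\sqrt x+2\|r\|_\infty x$. Let $\mathcal T$ be the image in $\mathbb T^k$ of the centered ball of radius $\sqrt\varrho/\Delta$, so that $\mathrm{vol}(\mathcal T)\le(2\pi e\varrho/(k\Delta^2))^{k/2}$. We choose $\Delta$ to make the last term of (1) at most $e^{-8}$.

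| $\alpha$ | $K$ | No invariance (first order) | Lower bound | Upper bound |
|---|---|---|---|---|
| 0.2 | 50 | 12.4 dB | 26.0 dB | 49.2 dB |
| 0.2 | 100 | 23.2 dB | 43.0 dB | 67.9 dB |
| 0.4 | 50 | 17.1 dB | 60.3 dB | 90.4 dB |
| 0.4 | 100 | 32.2 dB | 110.9 dB | 146.0 dB |

The third column solves $K\log\mathsf M=\frac{(1-\alpha)n}{2}\log(1+K\mathsf P)$. It is an approximation included for comparison, not a bound. The lower bound already shows that invariance is expensive at these loads, particularly as $\alpha$ approaches $1/2$. The remaining gap is large in decibels, although it is bounded in rate. For $\alpha=0.2$ and $\alpha=0.4$, the two sides of (5) differ by at most $1.43$ and $0.56$ nats, respectively, for all $\mathsf P$ and $K$.

## V. Conclusions

On the Gaussian AUMAC with integer delays and equal gains, private randomness restores permutation invariance exactly when the deadline exceeds twice the maximum delay. The sum pre-log is then $1-2\alpha$. When invariance is required for every number of users and $\alpha$ is fixed, the minimum energy-per-bit is of order $K$.

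We have not determined the capacity inside the gap of (5), nor whether the energy must grow linearly when only $\delta_K$ is constrained. Our construction does not cover fractional delays or unequal gains, and its decoder is an exhaustive search.

## Appendix A: Proof of Theorem 1

We construct the encoder, prove invariance and the power constraint for an arbitrary choice of signatures, and then choose the signatures at random.

*The sampling density.* Let $\psi$ be real, even, smooth and compactly supported in $(-\frac14,\frac14)$, with $\int\psi^2=1$. Put $p=\hat\psi^{\,2}$. Then $p$ is an even Schwartz probability density, and $\hat p=\psi*\psi$ vanishes for $|u|\ge\frac12$. Its variance is $v=\frac1{4\pi^2}\int(\psi')^2$. Letting $\psi$ approach $2\cos(2\pi u)$ in $H_0^1(-\frac14,\frac14)$ makes $v$ arbitrarily close to one. We fix $\psi$ such that $Nv\Delta^2<n\mathsf P$.

The Poisson summation formula gives, for all real $b$ and $u$,
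$$
\sum_{x\in b+\mathbb Z}p(x)\chi(-ux)=\sum_{\xi\in\mathbb Z}\hat p(u+\xi)\chi(\xi b).\tag{6}
$$
Setting $u=0$ shows that $p$ restricted to any coset $b+\mathbb Z$ is a probability mass function. This way of sampling a coset is taken from [11].

*The encoder.* Fix signatures $c(1),\dots,c(\mathsf M)\in\mathbb T^k$. The indices $D<t\le N$ represent every residue modulo $k$ exactly once. To send $m$, a user proceeds as follows.

1. Draw $S$ uniformly from $\mathbb Z_k$ and put $a=\sigma^Sc(m)$.
2. Draw $U_1,\dots,U_D$ independently from the density $p$.
3. Independently for each $D<t\le N$, draw $U_t$ from the coset $b_t+\mathbb Z$ with mass function $p$, where
$$
b_t=a_t-\sum_{t'\le D,\ t'\equiv t}U_{t'} .
$$
4. Send $X=\Delta\,(U_1,\dots,U_N,0,\dots,0)$.

All congruences between indices are modulo $k$. By construction,
$$
\sum_{t\in[N],\ t\equiv j}U_t=a_j \bmod 1\qquad\text{for every }j.\tag{7}
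$$

**Lemma 1.** *There are functions $A_0,\dots,A_D$ and $B_1,\dots,B_{\mathsf M}$ on $\mathbb R^n$ such that, for $X\sim f_m$ and $0\le d\le D$,*
$$
\mathbb E\,\chi\big(-\langle u,\tau_dX\rangle/\Delta\big)=A_d(u)\,B_m(u).
$$

*Proof.* Condition on $S$ and $U_1,\dots,U_D$, and apply (6) to each $U_t$ with $D<t\le N$. This introduces one integer $\xi_j$ for each residue $j$. The factor $\prod_{D<t\le N}\chi(\xi_tb_t)$ equals $\chi(\langle\xi,a\rangle)\prod_{t'\le D}\chi(-\xi_{t'}U_{t'})$. Averaging over $U_1,\dots,U_D$ gives, for $w\in\mathbb R^N$,
$$
\mathbb E\big[\chi(-\langle w,U\rangle)\,\big|\,S\big]=\sum_{\xi\in\mathbb Z^k}\chi(\langle\xi,a\rangle)\prod_{t=1}^N\hat p(w_t+\xi_t).\tag{8}
$$
Since $d+N\le n$, we have $\langle u,\tau_dX\rangle/\Delta=\sum_{t=1}^Nu_{t+d}U_t$. We use (8) with $w_t=u_{t+d}$ and substitute $\zeta=\sigma^d\xi$:
$$
\mathbb E\big[\chi(-\langle u,\tau_dX\rangle/\Delta)\,\big|\,S\big]=\sum_{\zeta\in\mathbb Z^k}\chi\big(\langle\zeta,\sigma^{d+S}c(m)\rangle\big)\prod_{t=d+1}^{d+N}\hat p(u_t+\zeta_t).
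$$
For every $0\le d\le D$, the product contains the factors with $D<t\le N$. Define $\zeta(u)\in\mathbb Z^k$ by $\zeta_t(u)=-\lfloor u_t+\frac12\rfloor$ for these $t$. Any other $\zeta$ has $|u_t+\zeta_t|\ge\frac12$ for one such $t$, so its term vanishes. The vector $\zeta(u)$ depends neither on $d$ nor on $m$. Since $d+S$ is uniform on $\mathbb Z_k$, the claim holds with
$$
A_d(u)=\prod_{t=d+1}^{d+N}\hat p\big(u_t+\zeta_t(u)\big),\qquad B_m(u)=\frac1k\sum_{s\in\mathbb Z_k}\chi\big(\langle\zeta(u),\sigma^sc(m)\rangle\big).\qquad\blacksquare
$$

*Invariance.* By Lemma 1, the characteristic function of $\Delta^{-1}\sum_{i\le\nu}\tau_{d_i}X_i$ given $\mathbf m$ is $\prod_iA_{d_i}\prod_iB_{m_i}$. This is symmetric in $\mathbf m$ for all $\nu$ and $\mathbf d$. Adding independent noise preserves the symmetry, so $\delta=0$.

*Power.* For $\|w\|_\infty<\frac12$, only $\xi=0$ contributes to (8). Near the origin, the characteristic function of $U$ is therefore the smooth function $\prod_t\hat p(w_t)$. Hence all moments of $U$ exist and equal those of $N$ independent samples from $p$. With $v_4=\int x^4p(x)\,dx$, we obtain for every message
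$$
\mathbb E\|X\|^2=Nv\Delta^2<n\mathsf P,\qquad\mathrm{Var}\,\|X\|^2=N\Delta^4(v_4-v^2).\tag{9}
$$

*Decoding.* The receiver wraps its observation, as in [4], and reduces it modulo a lattice, as in [13]:
$$
\tilde Y_j=\Delta^{-1}\sum_{t\in[n],\ t\equiv j}Y_t\ \bmod 1 .
$$
No transmission is truncated, so (7) gives
$$
\tilde Y=\sum_{i=1}^K\sigma^{d_i+S_i}c(M_i)+\tilde Z .
$$
The shifts $d_i+S_i$ are independent and uniform on $\mathbb Z_k$. For fixed signatures, the law of $(\mathbf M,\tilde Y)$ is thus the same for all delay patterns.

Say that a set $\{m_1,\dots,m_K\}$ of distinct messages *passes* if $\tilde Y-\sum_i\sigma^{s_i}c(m_i)\in\mathcal T$ for some $s_1,\dots,s_K\in\mathbb Z_k$. The decoder outputs the lexicographically first passing set, or a fixed set if none passes.

Now draw the signatures independently and uniformly from $\mathbb T^k$. The transmitted messages are distinct except with probability at most $K(K-1)/(2\mathsf M)$. Condition on distinct transmitted messages. The true set passes if $\tilde Z\in\mathcal T$. Every other set of size $K$ contains a message that was not sent. The signature of that message is uniform and independent of $\tilde Y$ and of all other signatures. For each choice of shifts, the residual is therefore uniform on $\mathbb T^k$ and lies in $\mathcal T$ with probability $\mathrm{vol}(\mathcal T)$.

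A union bound over the sets and shifts gives (1) on average over the signatures. Some fixed choice of signatures then satisfies (1), and it does so for all delay patterns at once. $\blacksquare$

## Appendix B: Proof of Theorem 2

The proof is a hybrid argument in a system with additional users. An *extended system* has finitely many users, including users $1,\dots,K$. All of them use the given encoder with independent uniform messages, collected in a vector $\mathbf W$. Their delays are arbitrary nonnegative integers. The output $V$ consists of the first $n'\le n$ symbols of the sum of their delayed codewords and the noise.

**Lemma 2.** *Suppose that a group of $\nu$ users of an extended system has delays in an interval of length $D$. Exchanging the messages of two members of the group changes the conditional law of $V$ given $\mathbf W$ by at most $\delta_\nu$ in expected total variation.*

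*Proof.* Let $a$ be the smallest delay in the group. The delays $d_i-a$ of the group form a delay pattern. Let $Y'$ be the output of Definition 1 for this pattern. To obtain $V$ from $Y'$, apply $\tau_a$, add fresh noise to the first $\min\{a,n\}$ coordinates, add the signals of the remaining users, and keep $n'$ coordinates. Given the messages of the remaining users, this is a channel that the exchange does not affect. The claim follows from data processing for total variation. $\blacksquare$

Taking groups of size two shows that $\delta_\nu\le\delta_2$ for all $\nu$, and hence that $\delta=\delta_2$.

**Lemma 3.** *Let $i\in[K]$ and $\mathbf M=(M_1,\dots,M_K)$. Suppose that at most $\ell$ successive exchanges, each within a group of size $\nu$ as in Lemma 2, carry $M_i$ to a user whose delay is at least $n'$. Then a list of $K$ messages computed from $V$ contains $M_i$ with probability at most $K/\mathsf M+\ell\delta_\nu$. Moreover,*
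$$
I(M_i;V,\mathbf M_{-i})\le\ell\delta_\nu\log\mathsf M+\log2 .\tag{10}
$$

*Proof.* Let $V'$ be the output after the exchanges. The message vector remains independent and uniform after each exchange. By Lemma 2 and the triangle inequality, the laws of $(\mathbf W,V)$ and $(\mathbf W,V')$ differ by at most $\ell\delta_\nu$. The user who finally holds $M_i$ does not contribute to $V'$, so $M_i$ is independent of $(V',\mathbf M_{-i})$. A list computed from $V'$ contains $M_i$ with probability at most $K/\mathsf M$, which gives the first claim.

For (10), we use the standard continuity argument for conditional entropy. Let $\mu$ and $\mu'$ be the laws of $(M_i,(V,\mathbf M_{-i}))$ and $(M_i,(V',\mathbf M_{-i}))$. Let $\lambda\le\ell\delta_\nu$ be their distance, and write
$$
\mu=(1-\lambda)\mu_0+\lambda\mu_1,\qquad\mu'=(1-\lambda)\mu_0+\lambda\mu_2
$$
with probability laws $\mu_0,\mu_1,\mu_2$. Let $H(\cdot)$ denote the conditional entropy of the first component given the second. Concavity gives $H(\mu)\ge(1-\lambda)H(\mu_0)$. Revealing the mixture component gives
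$$
\log\mathsf M=H(\mu')\le\log2+(1-\lambda)H(\mu_0)+\lambda\log\mathsf M .
$$
Hence $\log\mathsf M-H(\mu)\le\lambda\log\mathsf M+\log2$, which implies (10). $\blacksquare$

From now on, users $1,\dots,K$ have the delays $(0,D,\dots,D)$, and $Y$ is their output.

*Proof of (2).* Add $K-1$ users with delay $2D\ge n$ and take $n'=n$. Then $V=Y$. Each user $i\ge2$ forms a group of size $K$ with the added users, so Lemma 3 applies with $\ell=1$ and $\nu=K$. Each of these $K-1$ users is therefore missed with probability at least $1-K/\mathsf M-\delta_K$. Thus $K\epsilon\ge(K-1)(1-K/\mathsf M-\delta_K)$, which is (2).

*Three inequalities for part (b).* Let $\epsilon_i$ be the probability that $M_i$ is not in the decoded list. Fano's inequality for lists gives $H(M_i|Y)\le\log2+(1-\epsilon_i)\log K+\epsilon_i\log\mathsf M$. The messages are independent and $\mathsf M\ge K$, so
$$
I(\mathbf M;Y)\ge\sum_{i=1}^KI(M_i;Y)\ge K(\Lambda+\log2).\tag{11}
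$$
If Lemma 3 applies to every $i\in[K]$, the chain rule gives
$$
I(\mathbf M;V)\le\sum_{i=1}^KI(M_i;V,\mathbf M_{-i})\le K(\ell\delta_\nu\log\mathsf M+\log2).\tag{12}
$$
Finally, let $F\in\mathbb R^k$ have a covariance matrix of trace at most $E$, and let $Z'\sim\mathcal N(0,I_k)$ be independent of $F$. The Gaussian maximum-entropy bound gives
$$
I(F;F+Z')\le\frac k2\log\Big(1+\frac Ek\Big).\tag{13}
$$

*Proof of (3).* Add $K-1$ users with delay $2D$ and take $n'=2D$. Then $V=(Y_1,\dots,Y_{2D})$. For $i\ge2$, one exchange with an added user suffices, as above. For $i=1$, first exchange with user 2 within the group of the $K$ original users. Then exchange between user 2 and an added user. Hence (12) holds with $\ell=2$ and $\nu=K$.

Let $F$ and $Z'$ be the last $k$ coordinates of $\sum_{i\le K}\tau_{d_i}X_i$ and of $Z$. The noise $Z'$ is independent of $(\mathbf M,V,F)$, so
$$
I(\mathbf M;Y)=I(\mathbf M;V)+I(\mathbf M;F+Z'\mid V)\le I(\mathbf M;V)+I(F;F+Z').
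$$
The $X_i$ are independent, so (13) applies with $E=Kn\mathsf P$. Combining (11)–(13) gives (3).

*Proof of (4).* Add one user at each of the delays $2D,3D,\dots,LD$, and take $n'=n$. Then $V=Y+J$, where $J$ is the sum of the added signals. The message of any original user reaches the user with delay $LD\ge n$ after at most $L$ exchanges between two users whose delays differ by $D$. Hence (12) holds with $\ell=L$ and $\nu=2$.

Since $Y$ is a function of $(V,J)$,
$$
I(\mathbf M;Y)\le I(\mathbf M;V)+I(\mathbf M;J\mid V)\le I(\mathbf M;V)+I(J;\mathbf M,V).
$$
We have $V=(J+Z)+\sum_{i\le K}\tau_{d_i}X_i$, and $(\mathbf M,X_1,\dots,X_K)$ is independent of $(J,Z)$. Data processing therefore gives $I(J;\mathbf M,V)\le I(J;J+Z)$. The vector $J$ vanishes on the first $2D$ coordinates, and only $L-2$ independent users contribute to it. So (13) applies with $E=(L-2)n\mathsf P$, and (4) follows from (11) and (12). $\blacksquare$

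## Appendix C: Proof of Corollaries 1 and 2

*Upper bounds.* If $\alpha\ge1/2$, then $n\le2D$. By (2), $\epsilon\to0$ and $\delta_K\to0$ force $\mathsf M$ to stay bounded, so $C=0$.

If $\alpha<1/2$, then $k/n\to\beta$, and $L=\lceil1/\alpha\rceil$ for large $n$. Dividing (3) and (4) by $n$ gives the upper bound in (5). Inequality (3) alone gives it with $\kappa=K$. These bounds also cover maximal power, which implies average power.

*Lower bounds.* Let $\alpha<1/2$ and fix $\Delta^2<\mathsf P/(1-\alpha)$. Fix $p$ with $v\Delta^2<\mathsf P/(1-\alpha)$. Let $\omega$ be the density of $\tilde Z$, and put $\Gamma=-\sum_jh(\tilde Z_j)$, where $h$ is differential entropy on $\mathbb T$.

The integers $r_j\le\lceil n/k\rceil$ range over a finite set that does not depend on $n$. Each wrapped Gaussian density is continuous, positive and not uniform. Thus $\log\omega(\tilde Z)$ is a sum of $k$ independent, uniformly bounded terms, and its mean $\Gamma$ is at least a positive constant times $k$.

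Take $\mathcal T=\{z:\log\omega(z)\ge\Gamma-n^{2/3}\}$. Then $\mathrm{vol}(\mathcal T)\le\exp(-\Gamma+n^{2/3})$, and $\Pr(\tilde Z\notin\mathcal T)\to0$ by Chebyshev's inequality. With $\mathsf M=\lfloor k^{-1}\exp((\Gamma-2n^{2/3})/K)\rfloor$, all three terms of (1) vanish. Hence $C\ge\liminf\Gamma/n>0$.

Reduction modulo one does not increase differential entropy, and $\sum_jr_j=n$. By Jensen's inequality,
$$
\Gamma\ge\sum_j\frac12\log\frac{\Delta^2}{2\pi e\,r_j}\ge\frac k2\log\frac{k\Delta^2}{2\pi e\,n}.
$$
Letting $\Delta^2\uparrow\mathsf P/(1-\alpha)$ gives the lower bound in (5) for average power.

For maximal power, let the encoder send the zero vector whenever $\|X\|^2>n\mathsf P$. By (9) and Chebyshev's inequality, this changes each $f_m$ by at most $\eta=O(1/n)$ in total variation, uniformly in $m$. The PUPE grows by at most $K\eta$, and $\delta=\delta_2\le4\eta$.

*The gap.* Put $x=\beta\mathsf P/(2\pi e(1-\alpha))$ and $y=2\pi e\kappa(1-\alpha)/\beta^2$. The two sides of (5) differ by
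$$
\frac\beta2\log\frac{1+xy}{\max\{1,x\}}\le\frac\beta2\log(1+y)\le\frac12\log\kappa+\frac\beta2\log\frac{1+2\pi e}{\beta^2}.
$$
The last term increases in $\beta$ on $(0,1]$, so it is at most $\frac12\log(1+2\pi e)<1.45$. This proves Corollary 1.

*Energy.* The upper bound in (5) is at most $(\lceil1/\alpha\rceil-2)\mathsf P/2$, which gives the lower bound on $\mathsf E^*$. For $\mathsf P=2\pi e^2(1-\alpha)/\beta$, the lower bound in (5) equals $\beta/2$, which gives the upper bound on $\mathsf E^*$. $\blacksquare$

## Appendix D: Proof of Proposition 1

(a) Let $x(m)$ be the codeword of $m$, and put $u=x(M)-x(M')$ for independent uniform messages $M,M'$. Two Gaussian laws with identity covariance and means at distance $s$ have total variation $\theta(s)=\Pr(|G|\le s/2)$, where $G$ is standard Gaussian. The two-user pattern $(0,D)$ gives $\mathbb E\,\theta(\|u-\tau_Du\|)\le\delta$.

Since $\tau_{LD}=0$, we have $u=\sum_{\ell=0}^{L-1}\tau_{\ell D}(u-\tau_Du)$, and so $\|u\|\le L\|u-\tau_Du\|$. The function $\theta$ is increasing and concave with $\theta(0)=0$. Hence $\mathbb E\,\theta(\|u\|)\le L\delta$.

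Replacing the message of any one user by an independent copy therefore changes the output law by at most $L\delta$ in expected total variation. After the replacement, the output is independent of the original message. Each message is thus listed with probability at most $K/\mathsf M+L\delta$, which proves (a).

(b) Let $\phi_m$ be the characteristic function of $f_m$. The characteristic function of the noise has no zeros, so $\delta=0$ at the pattern $(0,D)$ gives
$$
\phi_m(u)\,\phi_{m'}(\tau_D^\top u)=\phi_{m'}(u)\,\phi_m(\tau_D^\top u)\qquad\text{for all }u,m,m'.
$$
Choose a centered ball on which no $\phi_m$ vanishes. The map $\tau_D^\top$ sends this ball into itself. On the ball, the ratio $\rho=\phi_m/\phi_{m'}$ satisfies
$$
\rho(u)=\rho(\tau_D^\top u)=\dots=\rho(\tau_{LD}^\top u)=\rho(0)=1 .
$$
Laws with bounded support have entire characteristic functions. Hence $\phi_m=\phi_{m'}$ everywhere, and $f_m=f_{m'}$. $\blacksquare$
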